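# A Polynomial-Time Estimator for Total Variation Classes That Is Minimax up to a Constant on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation is a standard measure of regularity for signals on graphs. Efficient estimators with matching minimax lower bounds are known for special families such as paths, trees and grids, often up to logarithmic factors. We construct a deterministic polynomial-time estimator that attains the minimax risk over the total variation ball of *every* weighted graph up to a *constant* factor. The result holds for all radii and noise levels, and for each $\ell_p$-loss with rational $p>1$. The constant depends only on $p$. The estimator is built from a multicommodity flow program, which also approximates the minimax risk itself within a constant. The logarithmic gap between flows and cuts does not enter the bound. For $p\le 2$, including squared error, one such estimator is optimal for all radii simultaneously. For $p>2$ no estimator has this property on all graphs.

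## 1 Introduction

Denoising a signal on the vertices of a graph is a basic task in image processing, network analysis and graph-based regression. A bound on the total variation is a natural assumption, since it allows jumps along sparse cuts. The usual estimator is least squares with a total variation penalty [21], also called the graph fused lasso. We ask whether a single efficient procedure can take an arbitrary graph and estimate as well as any procedure tailored to that graph, whatever its running time.

Existing optimality results treat one family of graphs at a time. On the path, the fused lasso attains the minimax rate [7, 15]. On grids it does so up to logarithmic factors [9, 22]. The rate of the path is attainable on every connected unweighted graph and is optimal on trees of bounded degree [19], but it is far from optimal on well-connected graphs. The upper bounds for general graphs in [9, 23] have no general matching lower bound. Finer analyses of the fused lasso are given in [2, 3, 18].

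For general convex classes, estimators based on packing sets are minimax up to constants [17], but they are not efficient. Efficient estimators within a logarithmic factor exist for symmetric polytopes with few facets or few vertices [10, 24]. A total variation ball can have exponentially many of both. One can replace the graph by trees [20], but this distorts cuts by a logarithmic factor.

Our first result, Theorem 3.1, answers the question with no logarithmic loss. A linear program searches for averaging operators that suppress the noise and can be routed in the graph with small congestion. If it is feasible, it yields an estimator. If it is infeasible, its dual yields a prior under which every estimator has large risk. The two bounds agree up to a constant.

Our second result, Theorem 5.1, removes the need to know the radius when $p\le 2$. Section 6 shows that this range of $p$ is exact. It also shows that the fused lasso, with any fixed tuning parameter, can miss the minimax risk by an unbounded factor.

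## 2 Total variation classes and flow designs

Let $G=(V,E)$ be an undirected graph with $n$ vertices and weights $w_e>0$. It need not be connected. For $f\in\mathbb R^V$ and $S\subseteq V$ put
$$
\mathrm{TV}(f)=\sum_{e=\{a,b\}\in E}w_e|f(a)-f(b)|,\qquad \mathrm{cut}(S)=\mathrm{TV}(\mathbf 1_S).
$$
We observe $y=\theta+\sigma\xi$, where $\xi$ is standard Gaussian in $\mathbb R^V$ and $\sigma$ is known. By rescaling we take $\sigma=1$. The minimax risk at radius $\rho>0$ is
$$
R_p(\rho)=\inf_{\hat\theta}\ \sup_{\mathrm{TV}(\theta)\le\rho}\mathbb E\|\hat\theta(y)-\theta\|_p^p ,
$$
with the infimum over all estimators.

Throughout, $p>1$ is a fixed rational number. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $p$. The letter $Z$ denotes a standard normal variable, and $t_+=\max\{t,0\}$. We have
$$
n^{1-p/2}\,\mathbb E|Z|^p\ \le\ R_p(\rho)\ \le\ n\,\mathbb E|Z|^p. \tag{1}
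$$
The upper bound is the risk of $\hat\theta=y$. For the lower bound, restrict to constant signals and use Jensen's inequality and the minimaxity of the sample mean.

We will use Gaussian concentration in the following form.

**Theorem 2.1 (see [11]).** *Let $F:\mathbb R^V\to\mathbb R$ be $\lambda$-Lipschitz for $\|\cdot\|_2$, and let $\mu$ be the mean or a median of $F(\xi)$. Then $\mathbb P(F(\xi)>\mu+t)\le e^{-t^2/(2\lambda^2)}$ for all $t>0$.*

Averaging $y$ over $s$ vertices reveals a signal of amplitude $u$ once $u\sqrt s$ is large. The bias of such an average is small if the averaged vertices can be joined by flows of small congestion. We choose a separate averaging operator for each amplitude.

We first fix three constants that depend only on $p$. Let $\beta\ge2$ be a power of two such that $\beta^p$ is an integer. Choose an integer $m\ge2$, and then a power $h$ of $\beta$, such that
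$$
\frac{\beta^{m(1-p)}}{1-\beta^{1-p}}\le\frac{(4\beta)^{-p}}2,\qquad h^p>2(4\beta)^p(m+2). \tag{2}
$$
Powers of $\beta$ always have integer exponents, possibly negative.

Let $r$ be a power of $\beta$, to be read as the target error, and put $H=hr$. The *levels* are the powers $u$ of $\beta$ with $r/(\beta n)<u\le H$. The *sizes* are the numbers $s\in\{1,4,16,\dots\}$ with $s\le n$. A pair $(u,s)$ is *active* if $u^ps<H^p$. Its *price* is
$$
c_u(s)=\begin{cases}\dfrac{2^{-\lfloor u^2s/2\rfloor}}{u\sqrt s}&\text{if $(u,s)$ is active},\\[2mm] 0&\text{otherwise.}\end{cases}
$$
The price is rational and nonincreasing in $s$.

**Definition 2.1.** Let $\kappa\ge0$. An *$(r,\kappa)$-design* is a family of nonnegative $V\times V$ matrices $A_{u,s}$, indexed by levels and sizes, with row sums $q_{u,s}(v)$, such that:

* **(D1)** For each level $u$, the matrix $A_u=\sum_sA_{u,s}$ is doubly stochastic.
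* **(D2)** $A_{u,s}(v,b)\le q_{u,s}(v)/s$ for all $u,s,v,b$.
* **(D3)** For each level $u$, one can simultaneously send $A_u(v,b)$ units of flow from $v$ to $b$, for all $v\ne b$, with total load at most $\kappa u^{1-p}w_e$ on each edge $e$.
* **(D4)** $\sum_u u^p\sum_{s,v}c_u(s)\,q_{u,s}(v)\le r^p/2$.

With one flow variable for each level, pair of vertices and directed edge, these are polynomially many linear constraints. They are also linear in $\kappa$.

Condition (D3) controls the bias. Decomposing the flows into paths gives, for every $f$,
$$
\|f-A_uf\|_1\le\sum_{v,b}A_u(v,b)|f(v)-f(b)|\le\kappa u^{1-p}\,\mathrm{TV}(f). \tag{3}
$$

A design defines a convex, even function $L$ that vanishes near the origin, and hence a seminorm $N$:
$$
L(f)=\sum_{(u,s)\text{ active}}u^{p-1}\sum_v\big(|(A_{u,s}f)(v)|-u\,q_{u,s}(v)\big)_+,\qquad
N(f)=\inf\{t>0: L(f/t)\le r^p\}.
$$
Conditions (D2) and (D4) make the noise small in this seminorm.

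**Lemma 2.1.** *For every design, $\mathbb P(N(\xi)\le1)\ge\frac12$. Moreover, $N$ is $\frac32$-Lipschitz and $\mathbb E\,N(\xi)^p\lesssim1$.*

**Proof.** By (D2), $(A_{u,s}\xi)(v)$ is a centered Gaussian variable with variance at most $q_{u,s}(v)^2/s$. For an active pair and $x=u\sqrt s$,
$$
\mathbb E\big(|Z|/x-1\big)_+\le x^{-1}\,\mathbb E\big[|Z|\,\mathbf 1_{|Z|>x}\big]\le e^{-x^2/2}/x\le c_u(s).
$$
Thus $\mathbb E L(\xi)\le r^p/2$ by (D4), and Markov's inequality gives the first claim.

Let $\lambda$ be the Lipschitz constant of $N$. Since $N$ is a seminorm, there is a vector $a$ with $\|a\|_2=\lambda$ and $|\langle a,f\rangle|\le N(f)$ for all $f$. Hence $\mathbb P(\lambda|Z|\le1)\ge\frac12$. The median of $|Z|$ exceeds $\frac23$, so $\lambda\le\frac32$. The moment bound follows from Theorem 2.1. $\square$

## 3 The flow estimator for total variation classes

Let $r_0$ be the largest power of $\beta$ with $r_0\le n^{1/p-1/2}$. By (1), $r_0^p\lesssim R_p(\rho)$. The algorithm raises the target error until a design exists, and then measures the residual in the seminorm of that design.

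> **Algorithm 1: Flow estimator for a given radius**
>
> 1. **Input:** weighted graph $G$, radius $\rho$, observation $y$.
> 2. Set $r=r_0$. While no $(r,\,r^p/\rho)$-design exists, replace $r$ by $\beta r$.
> 3. Compute an $(r,\,r^p/\rho)$-design, and let $N$ be its seminorm.
> 4. Compute $\hat\theta\in\arg\min_f\ \{\mathrm{TV}(f)/\rho+N(y-f)\}$.
> 5. **Output:** the estimate $\hat\theta$ and the number $r^p$.

Minimizing total variation under multiscale constraints on the residual is an established idea on Euclidean domains. The closest estimator is that of del Álamo, Li and Munk [5]. They use a fixed frame on the cube and an interpolation inequality of the type proved in [4], and obtain minimax rates up to logarithms. Our upper bound adapts the truncation argument by which Ledoux [12] derives such inequalities from bounds of the form (3). The new ingredients are the choice of the operators by a flow program and the proof that this program loses only a constant on every graph.

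**Theorem 3.1.** *For every rational $p>1$ there is a constant $C_p$ such that, for every weighted graph and every $\rho>0$, the output of Algorithm 1 satisfies*
$$
\sup_{\mathrm{TV}(\theta)\le\rho}\mathbb E\|\hat\theta-\theta\|_p^p\le C_p\,R_p(\rho)
\qquad\text{and}\qquad
C_p^{-1}\,r^p\le R_p(\rho)\le C_p\,r^p .
$$
*The algorithm is deterministic and runs in time polynomial in the length of its rational input.*

The theorem rests on two propositions, one for each outcome of the feasibility test.

**Proposition 3.1.** *Let $N$ be the seminorm of an $(r,\kappa)$-design. Then for all $f\in\mathbb R^V$,*
$$
\|f\|_p\le H\,\max\{\kappa r^{-p}\,\mathrm{TV}(f),\ N(f)\}. \tag{4}
$$
*Consequently, every minimizer $\hat\theta$ of $f\mapsto\kappa r^{-p}\,\mathrm{TV}(f)+N(y-f)$ satisfies*
$$
\|\hat\theta-\theta\|_p\le2H\big(\kappa r^{-p}\,\mathrm{TV}(\theta)+N(\xi)\big). \tag{5}
$$

**Proposition 3.2.** *There is a constant $\gamma_p>0$, depending only on $p$, such that the following holds for every power $r$ of $\beta$. If no $(r,\,r^p/\rho)$-design exists, then $R_p(\rho)\ge\gamma_p\,r^p$.*

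We prove Proposition 3.2 in Section 4.

**Proof of Proposition 3.1.** Suppose that (4) fails. After rescaling $f$, we have
$$
\|f\|_p=H,\qquad \kappa\,\mathrm{TV}(f)\le r^p,\qquad L(f)\le r^p .
$$

*Averages of $f$.* If $(u,s)$ is not active, then Jensen's inequality and (D2) give
$$
|(A_{u,s}f)(v)|\le q_{u,s}(v)\,s^{-1/p}\|f\|_p\le u\,q_{u,s}(v).
$$
Let $\Delta_u(v)=\sum_s\big(|(A_{u,s}f)(v)|-u\,q_{u,s}(v)\big)_+$. Only active pairs contribute to this sum. Since $\sum_sq_{u,s}(v)=1$, we obtain
$$
|A_uf|\le u+\Delta_u\quad\text{pointwise},\qquad \sum_uu^{p-1}\|\Delta_u\|_1=L(f).
$$

*One level.* Put $M=\beta^m\ge4$, and define
$$
\eta_u(t)=\operatorname{sign}(t)\big(\min\{|t|,Mu\}-u\big)_+,\qquad f_u=\eta_u\circ f,\qquad g_u=(|f|-Mu)_+ .
$$
Then $|f-f_u|\le u+g_u$, and therefore $|A_uf_u|\le2u+\Delta_u+A_ug_u$. At a vertex where $|f|\ge4u$ we have $|f_u|\ge3u$, so at such a vertex
$$
u\le|f_u-A_uf_u|+\Delta_u+A_ug_u .
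$$
Multiply by $u^{p-1}$ and sum over these vertices. By (3), and because the columns of $A_u$ sum to one,
$$
u^p\,\big|\{v:|f(v)|\ge4u\}\big|\le\kappa\,\mathrm{TV}(f_u)+u^{p-1}\|\Delta_u\|_1+u^{p-1}\|g_u\|_1. \tag{6}
$$

*Summing over levels.* Each $\eta_u$ is nondecreasing, with derivative $\mathbf 1_{u<|t|<Mu}$ almost everywhere. At most $m$ of these derivatives are nonzero at any point. Hence $\sum_u\mathrm{TV}(f_u)\le m\,\mathrm{TV}(f)$. By (2),
$$
\sum_uu^{p-1}g_u(v)\le|f(v)|\sum_{u<|f(v)|/M}u^{p-1}\le\tfrac12(4\beta)^{-p}|f(v)|^p .
$$

For the left side of (6), let $u_0\le r/n$ be the smallest level. The vertices with $|f(v)|<4u_0$ contribute at most $(4r)^p$ to $\|f\|_p^p$. For any other vertex, the largest power $u$ of $\beta$ with $4u\le|f(v)|$ is a level, since $|f(v)|\le H$. This level satisfies $u>|f(v)|/(4\beta)$. Summing (6) therefore gives
$$
(4\beta)^{-p}\big(\|f\|_p^p-(4r)^p\big)\le m\kappa\,\mathrm{TV}(f)+L(f)+\tfrac12(4\beta)^{-p}\|f\|_p^p .
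$$
It follows that $\|f\|_p^p\le2(4\beta)^p(m+2)r^p<H^p$. This contradiction proves (4).

For (5), let $J$ be the objective minimized by $\hat\theta$. The triangle inequality gives
$$
\kappa r^{-p}\,\mathrm{TV}(\hat\theta-\theta)+N(\hat\theta-\theta)\le J(\hat\theta)+J(\theta)\le2J(\theta).
$$
Now apply (4) to $\hat\theta-\theta$. $\square$

**Proof of Theorem 3.1.** By Proposition 3.2 and (1), the loop stops after $O(\log(2n))$ steps. At termination, either $r=r_0$ or the test failed for $r/\beta$. In both cases $r^p\lesssim R_p(\rho)$. By (5) with $\kappa=r^p/\rho$ and Lemma 2.1,
$$
R_p(\rho)\le\sup_{\mathrm{TV}(\theta)\le\rho}\mathbb E\|\hat\theta-\theta\|_p^p\le(2hr)^p\,\mathbb E(1+N(\xi))^p\lesssim r^p\lesssim R_p(\rho).
$$

All levels that occur, and their reciprocals, are polynomially bounded in $n$. The prices therefore have polynomially many bits, and each feasibility test is a rational linear program of polynomial size. For $t\ge0$, the inequality $N(f)\le t$ is equivalent to
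$$
\sum_{(u,s)\text{ active}}u^{p-1}\sum_v\big(|(A_{u,s}f)(v)|-t\,u\,q_{u,s}(v)\big)_+\le t\,r^p .
$$
So step 4 is also a linear program of polynomial size. $\square$

**Implementation and scope.** The design does not depend on $y$ and can be reused. Since $N$ is $\frac32$-Lipschitz, rounding a real-valued observation to precision $1/(4n)$ affects only the constants. The linear programs are large and we have not optimized $C_p$, so we make no claim of practical speed. Our constants diverge as $p\to1$, and the $\ell_1$-loss is not covered.

## 4 From an infeasible program to a minimax lower bound

This section proves Proposition 3.2. Fix $r$ and $\rho$, and put $\kappa=r^p/\rho$. For a level $u$, let $D_u$ be the minimum of
$$
u^p\sum_{s,v}c_u(s)\,q_{u,s}(v)
$$
subject to (D1)–(D3) at that level. These constraints can always be met, by taking $A_{u,1}$ to be the identity and the other matrices to be zero. The levels interact only through (D4). Hence no design exists precisely when
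$$
\sum_uD_u>r^p/2. \tag{7}
$$

### 4.1 Rounding the dual at one level

The dual of a flow program is a metric, and balls in this metric give sparse cuts [13]. The usual rounding loses a logarithm when balls grow quickly. In that situation we pass to a smaller ball and place a signal of larger amplitude $\alpha$ on it. Its loss scales as $\alpha^p$ and its total variation only as $\alpha$. Since $p>1$, this pays for the smaller radius.

Put
$$
Q=8^{1/(p-1)},\qquad\Gamma=Q^{\max\{2,p\}},\qquad\psi(x)=e^{-x^2/12}/x .
$$

**Lemma 4.1.** *For every level $u$ there is a family $\mathcal F_u$ of pairwise disjoint nonempty sets, each with numbers $x_S>0$ and $\alpha_S\ge u$, such that*
$$
\alpha_S^2|S|\le x_S^2,\qquad\alpha_S^p|S|\le4H^p,\qquad\kappa\,\mathrm{cut}(S)\le480\,\Gamma\,\alpha_S^{p-1}|S|, \tag{8}
$$
*and*
$$
D_u\le120\,\Gamma\sum_{S\in\mathcal F_u}u^p\,\psi(x_S)\,|S|. \tag{9}
$$

**Proof.** *Step 1: duality.* Write the optimal Lagrange multipliers of the load constraints in (D3) as $u^p\ell_e$, with $\ell_e\ge0$. Let $d$ be the shortest-path pseudometric with edge lengths $\ell_e$, infinite between components. Put $W=\sum_ew_e\ell_e$.

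By strong duality, $D_u$ is the minimum of the Lagrangian. Routing along shortest paths shows that all matrices satisfying (D1) and (D2) obey
$$
D_u\le u^p\Big[\sum_{s,v}c_u(s)\,q_{u,s}(v)+\sum_{v,b}A_u(v,b)\,d(v,b)\Big]-\kappa uW, \tag{10}
$$
with the convention $0\cdot\infty=0$.

*Step 2: a partition.* Extend $c_u$ to all integers $1\le k\le n$ by rounding $k$ down to a power of four. Let $B(v,t)$ be the closed ball of radius $t$ for $d$, and define
$$
\delta_v=\min\{\delta\ge0:\ c_u(|B(v,\delta)|)\le\delta\}.
$$
The minimum exists because the left side of the inequality is nonincreasing and right-continuous in $\delta$. Inclusion of balls gives
$$
\delta_v\le\delta_z+d(v,z)\qquad\text{for all }v,z. \tag{11}
$$

We select centers greedily, as in facility location [16]. Process the vertices in order of nondecreasing $\delta_v$. Make $v$ a center unless an earlier center lies within distance $4\delta_v$. The balls $B(z,\delta_z)$ around the centers are then disjoint. Every vertex $v$ has a center $z'$, possibly $v$ itself, with $\delta_{z'}\le\delta_v$ and $d(v,z')\le4\delta_v$.

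If $v\in B(z,\delta_z)$ for a center $z$, then $\delta_v\ge\delta_z/2$. Otherwise $z'$ would precede $z$ and lie within distance $3\delta_z$ of it. Assign such a vertex to $z$, and assign every other vertex to its $z'$. This partitions $V$ into cells. The cell $P$ of a center $z$ contains $B(z,\delta_z)$, and every $v\in P$ satisfies
$$
\delta_z\le2\delta_v,\qquad d(v,z)\le4\delta_v .
$$

Let $A_u$ average uniformly over each cell. Place the rows of a cell $P$ in the matrix $A_{u,s}$ for which $s$ is $|P|$ rounded down to a power of four. Then (D1) and (D2) hold. The price of a vertex $v\in P$ is $c_u(|P|)\le\delta_z\le2\delta_v$, and
$$
\sum_{v,b\in P}\frac{d(v,b)}{|P|}\le2\sum_{v\in P}d(v,z)\le8\sum_{v\in P}\delta_v .
$$
Thus (10) gives
$$
D_u\le10\,u^p\sum_v\delta_v-\kappa uW. \tag{12}
$$

*Step 3: balls of bounded growth.* Fix $v$ with $\delta_v>0$. For $i\ge0$ put $k_i=|B(v,\,8^{-i}\delta_v/2)|$, and let $x_v=u\sqrt{k_0}$.

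By the minimality of $\delta_v$, we have $c_u(k_0)>\delta_v/2>0$. In particular, the corresponding pair is active. Rounding $k_0$ down loses less than a factor of four, so
$$
u^pk_0\le4H^p,\qquad \delta_v\le 2c_u(k_0)\le\frac{8\cdot2^{-x_v^2/8}}{x_v}\le8\,\psi(x_v). \tag{13}
$$

Let $i$ be the first index with $k_{i+1}\ge k_i/\Gamma$. It exists because every $k_i$ is at least one. Put
$$
t_v=8^{-i}\delta_v/16,\qquad\alpha_v=uQ^i .
$$
Then
$$
8t_v\le\delta_v/2,\qquad|B(v,8t_v)|\le\Gamma\,|B(v,t_v)|,\qquad u^{p-1}\delta_v/t_v=16\,\alpha_v^{p-1}. \tag{14}
$$
Also $|B(v,8t_v)|=k_i\le\Gamma^{-i}k_0$. The choice of $\Gamma$ and (13) now give
$$
\alpha_v^2\,|B(v,8t_v)|\le x_v^2,\qquad\alpha_v^p\,|B(v,8t_v)|\le4H^p. \tag{15}
$$

*Step 4: disjoint sparse sets.* Process the vertices with $\delta_v>0$ in order of nonincreasing $t_v$. Select $v$ unless it lies in $B(z,8t_z)$ for an earlier selected vertex $z$. From now on, $z$ ranges over these selected vertices. The balls $B(z,2t_z)$ are disjoint, and the balls $B(z,8t_z)$ cover all vertices with $\delta_v>0$.

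Let $S_z$ be a ball $B(z,t)$ of smallest cut among those with $t\in[t_z,2t_z]$. We bound its cut by the classical coarea argument for optimal thresholding (see, e.g., [8, 13]):
$$
t_z\,\mathrm{cut}(S_z)\le\int_{t_z}^{2t_z}\mathrm{cut}(B(z,t))\,dt .
$$
An edge $e$ contributes at most $w_e\ell_e$ to this integral. It contributes nothing unless it has an endpoint in $B(z,2t_z)$, which happens for at most two $z$. Hence
$$
\sum_zt_z\,\mathrm{cut}(S_z)\le2W .
$$
By (11), (14) and the covering property,
$$
\sum_v\delta_v\le\sum_z\tfrac32\,\delta_z\,|B(z,8t_z)|\le\tfrac32\,\Gamma\sum_z\delta_z|S_z| .
$$
Substituting both bounds in (12) yields
$$
D_u\le\sum_z\Big[15\,\Gamma u^p\delta_z|S_z|-\tfrac12\kappa u\,t_z\,\mathrm{cut}(S_z)\Big].
$$

Let $\mathcal F_u$ consist of the sets $S_z$ whose bracket is positive, with the numbers $x_z$ and $\alpha_z$. Positivity of the bracket and (14) give the last inequality in (8). The other two follow from (15). Dropping all negative terms and using (13) gives (9). $\square$

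### 4.2 A prior on overlapping sets

Sets from different levels may overlap. For a lower bound it suffices that each set has a private half. We use a sparse product prior of the kind familiar from estimation over $\ell_q$-balls [6].

**Lemma 4.2.** *Let $K\ge1$. Let $S_1,\dots,S_k$ be nonempty sets with pairwise disjoint subsets $T_i\subseteq S_i$ of size $|T_i|\ge|S_i|/2$. Suppose that $a_i>0$ and $\pi_i\ge0$ satisfy*
$$
\pi_i\le\tfrac12e^{-a_i^2|S_i|/24},\qquad a_i^p|S_i|\le Kr^p,\qquad\kappa\,\mathrm{cut}(S_i)\le Ka_i^{p-1}|S_i|. \tag{16}
$$
*Then*
$$
R_p(\rho)\ge\tfrac18\,(8K^2)^{-p}\,\min\Big\{r^p,\ \sum_i\pi_ia_i^p|S_i|\Big\}.
$$

**Proof.** If $\sum_i\pi_ia_i^p|S_i|$ exceeds $r^p$, scale the $\pi_i$ down until it equals $r^p$. Put $\varepsilon=1/(4K^2)$ and draw
$$
\theta=\varepsilon\sum_ib_i\,a_i\mathbf 1_{S_i},
$$
where the $b_i$ are independent Bernoulli variables with means $\pi_i$.

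Since $\kappa=r^p/\rho$, condition (16) gives
$$
a_i\,\mathrm{cut}(S_i)\le K^2\rho,\qquad\sum_i\pi_ia_i\,\mathrm{cut}(S_i)\le K\rho .
$$
Let $\mathcal E_i$ be the event that $\sum_{j\ne i}b_ja_j\,\mathrm{cut}(S_j)\le2K\rho$. It has probability at least $\frac12$ and does not depend on $b_i$. On $\mathcal E_i$ we have $\mathrm{TV}(\theta)\le3\varepsilon K^2\rho\le\rho$ for both values of $b_i$.

Condition on all $b_j$ with $j\ne i$. Let $\varphi_0$ and $\varphi_1$ be the densities of $y$ for $b_i=0$ and $b_i=1$. Their means are at Euclidean distance $\zeta=\varepsilon a_i\sqrt{|S_i|}$. Since $\varepsilon\le\frac14$, we have $\pi_i\le\frac12e^{-\zeta^2/2}$.

Under $\varphi_1$, the event $\varphi_1/\varphi_0\le e^{\zeta^2/2}$ has probability $\frac12$. On this event $\pi_i\varphi_1\le(1-\pi_i)\varphi_0$. Therefore
$$
\int\min\{(1-\pi_i)\varphi_0,\ \pi_i\varphi_1\}\ge\pi_i/2 .
$$
For $v\in T_i$, the two possible values of $\theta(v)$ differ by $\varepsilon a_i$. So for any estimator, the conditional expectation of $|\hat\theta(v)-\theta(v)|^p$ is at least $(\varepsilon a_i/2)^p\,\pi_i/2$.

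The worst-case risk of the estimator over the ball is at least
$$
\mathbb E\big[\|\hat\theta-\theta\|_p^p\,\mathbf 1_{\mathrm{TV}(\theta)\le\rho}\big]
\ \ge\ \sum_i\sum_{v\in T_i}\mathbb E\big[|\hat\theta(v)-\theta(v)|^p\,\mathbf 1_{\mathcal E_i}\big]
\ \ge\ \frac{(\varepsilon/2)^p}{8}\sum_i\pi_ia_i^p|S_i| .
$$
This is the claim. $\square$

### 4.3 Combining the levels

Keeping only the level with the largest $D_u$ would lose a factor of order $\log n$. We use all levels at once. Lemma 4.2 permits a probability of order $e^{-x^2/24}$, while the charge in (9) decays as $e^{-x^2/12}$. This slack makes the charges at each vertex summable.

**Proof of Proposition 3.2.** Call a pair $(u,S)$ with $S\in\mathcal F_u$ an *atom*, and write $x,\alpha$ for its numbers from Lemma 4.1. Put $K=\max\{4h^p,\,480\Gamma\}$. The last inequality in (8) remains true when $\alpha$ is increased.

Suppose first that some atom has $x<1$ and $(\alpha/x)^p|S|\ge r^p$. Put $a=\max\{\alpha,\ r|S|^{-1/p}\}$. Then $\alpha\le a\le\alpha/x$, and
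$$
a^2|S|\le1,\qquad r^p\le a^p|S|\le Kr^p .
$$
Lemma 4.2, applied to this single set with $\pi=\frac12e^{-1/24}$, gives $R_p(\rho)\gtrsim r^p$.

Now suppose that there is no such atom. Give each atom the amplitude, probability and score
$$
a=\alpha\max\{1,1/x\},\qquad\pi=\tfrac12e^{-\max\{1,x\}^2/24},\qquad\Omega=\pi a^p .
$$
By (8) and our assumption, every atom satisfies (16). We claim that
$$
u^p\psi(x)\lesssim\min\big\{u^{p-1}\Omega^{1/p},\ \Omega^2/u^p\big\}. \tag{17}
$$
If $x\ge1$, this follows from $\Omega\ge\frac12e^{-x^2/24}u^p$ and $\psi(x)\le e^{-x^2/12}$. If $x<1$, it follows from $\Omega\gtrsim(u/x)^p$ and $\psi(x)\le1/x\le x^{-2p}$.

Process the atoms of all levels in order of nonincreasing score. Keep an atom if at least half of its set lies outside the sets kept so far, and call this uncovered part $T$. The kept atoms satisfy the hypotheses of Lemma 4.2. Define $\Phi(v)$ to be the score of the kept atom whose part $T$ contains $v$. If there is none, put $\Phi(v)=0$.

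For every atom, whether kept or not, at least half of its vertices satisfy $\Phi(v)\ge\Omega$. Each vertex belongs to at most one atom of each level. Hence (9) and (17) give
$$
\sum_uD_u\ \lesssim\sum_{\text{atoms}}u^p\psi(x)|S|
\ \le\ 2\sum_v\ \sum_{\substack{\text{atoms with }v\in S,\\ \Omega\le\Phi(v)}}u^p\psi(x)
\ \lesssim\ \sum_v\sum_u\min\Big\{u^{p-1}\Phi(v)^{1/p},\ \frac{\Phi(v)^2}{u^p}\Big\}.
$$
Split the last sum over $u$ at $u=\Phi(v)^{1/p}$. Both parts are bounded by geometric series with sum $\lesssim\Phi(v)$. Together with (7), this gives
$$
r^p\lesssim\sum_v\Phi(v)\le\sum_{\text{kept atoms}}\pi a^p|S| .
$$
Lemma 4.2 now yields $R_p(\rho)\gtrsim r^p$. $\square$

## 5 Application: estimation with an unknown radius

The radius $\rho$ is rarely known. It enters a design only through $\kappa$, so for each target error we can minimize $\kappa$ by linear programming. We then choose among the target errors by Lepski's method [14]. Put $r_l=\beta^lr_0$ for $l\ge0$.

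> **Algorithm 2: Adaptive flow estimator**
>
> 1. **Input:** weighted graph $G$, observation $y$.
> 2. For each $l\ge0$, define $\hat\theta_l$ as follows.
>    * If $r_l^p\ge n$, or if there is no $(r_l,\kappa)$-design for any $\kappa$, put $\hat\theta_l=y$.
>    * Otherwise compute an $(r_l,\kappa_l)$-design with $\kappa_l$ minimal, and let $N_l$ be its seminorm. Let $\hat\theta_l$ minimize $\kappa_lr_l^{-p}\,\mathrm{TV}(f)+N_l(y-f)$.
> 3. Let $\hat l$ be the smallest $l$ such that $\|\hat\theta_l-\hat\theta_k\|_p\le12\,h\,r_k$ for all $k>l$.
> 4. **Output:** $\hat\theta=\hat\theta_{\hat l}$.

From the first index with $r_l^p\ge n$ onwards, all candidates equal $y$, and comparisons with later indices are redundant. Only $O(\log(2n))$ candidates are needed, so the algorithm runs in polynomial time. The norms in step 3 may be evaluated within a factor of two from below, which changes only the constant in the next theorem.

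**Theorem 5.1.** *For every rational $p\in(1,2]$ there is a constant $C_p'$ such that, on every weighted graph, Algorithm 2 satisfies*
$$
\sup_{\mathrm{TV}(\theta)\le\rho}\mathbb E\|\hat\theta-\theta\|_p^p\le C_p'\,R_p(\rho)\qquad\text{for all }\rho>0 .
$$

**Proof.** We first improve the Lipschitz bound of Lemma 2.1. For any design,
$$
\big(|(A_{u,s}f)(v)|-u\,q_{u,s}(v)\big)_+\le\sum_bA_{u,s}(v,b)\,(|f(b)|-u)_+ .
$$
By (D1), it follows that
$$
L(f)\le\sum_b\sum_uu^{p-1}(|f(b)|-u)_+\lesssim\|f\|_p^p .
$$
Since $p\le2$, we have $\|f\|_p\le n^{1/p-1/2}\|f\|_2\le\beta r_0\|f\|_2$. Therefore
$$
N_l(f)\lesssim\|f\|_p/r_l\lesssim\beta^{-l}\|f\|_2. \tag{18}
$$

Fix $\theta$ with $\mathrm{TV}(\theta)\le\rho$. Let $l_0$ be the smallest $l\ge0$ with $\gamma_pr_l^p>R_p(\rho)$. Then $r_{l_0}^p\lesssim R_p(\rho)$, by minimality if $l_0>0$ and by (1) if $l_0=0$. We claim that, for some $c>0$ depending only on $p$,
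$$
\mathbb P\big(\|\hat\theta_l-\theta\|_p>6hr_l\big)\le\exp(-c\beta^{2l})\qquad\text{for all }l\ge l_0. \tag{19}
$$

If $r_l^p<n$, Proposition 3.2 shows that a design exists and that $\kappa_l\le r_l^p/\rho$. By (5), the event in (19) implies $N_l(\xi)>2$. Lemma 2.1, Theorem 2.1 and (18) give the claim. If $r_l^p\ge n$, the error is $\|\xi\|_p$. This is a $\beta r_0$-Lipschitz function of $\xi$ with mean at most $n^{1/p}\le r_l$, and Theorem 2.1 applies again.

Let $l^*$ be the smallest $l\ge l_0$ such that $\|\hat\theta_k-\theta\|_p\le6hr_k$ for all $k\ge l$. By (19) it is almost surely finite. The index $l^*$ passes the test in step 3, so $\hat l\le l^*$ and $\|\hat\theta-\theta\|_p\le18\,h\,r_{l^*}$.

For $l>l_0$, the event $l^*=l$ implies the event in (19) at index $l-1$. Hence
$$
\mathbb E\,r_{l^*}^p\le r_{l_0}^p+r_0^p\sum_{l\ge1}\beta^{pl}\exp(-c\beta^{2l-2})\lesssim R_p(\rho).\qquad\square
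$$

## 6 Examples

**The fused lasso is not minimax up to a constant.** Take a star with center $0$, with $k$ leaves attached by edges of weight one, and with one more leaf $*$ attached by an edge of weight $1/a$, where $a=(\ln k)^{1/4}$. Estimate $\theta(0)$ and $\theta(*)$ by their own observations, and estimate the other leaves by their common sample mean. This shows $R_2(1)\le4$.

Let $\hat\theta$ minimize $\frac12\|y-f\|_2^2+\lambda\,\mathrm{TV}(f)$. The parameter $\lambda$ may depend on the graph and the radius, but not on $y$.

* Suppose $\lambda\le a^2$. Each of the $k$ leaves satisfies $|y(v)-\hat\theta(v)|\le\lambda$. The risk is therefore at least $k\,\mathbb P(|Z|>a^2+1)=k^{1/2-o(1)}$.
* Suppose $\lambda>a^2$, and take $\theta=a\mathbf 1_{\{*\}}$, which has total variation one. Optimality in the coordinate $*$ gives
$$
\hat\theta(*)\le\max\{\hat\theta(0),\ y(*)-\lambda/a\}\le\max\{\hat\theta(0),\ \xi(*)\}.
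$$
When $\xi(*)\le0$, the loss is at least $\hat\theta(0)^2+(a-\hat\theta(*))^2\ge a^2/2$.

For large $k$ and every $\lambda$, the worst-case risk of the fused lasso is thus at least $\frac14\sqrt{\ln k}$. The risks of Algorithms 1 and 2 stay bounded.

**Adaptation is impossible for $p>2$.** This is an instance of the phenomenon described in [1, 14]. Take a star on $n$ vertices in which the edge to one leaf $*$ has weight one and all other edges have weight $n^2$. Put $\nu=p/2-1>0$.

At radius $1/n$, all values of $\theta$ are within $1/n$ of the value at the center. The sample mean then gives $R_p(1/n)\lesssim n^{-\nu}$. At radius $n$, the same holds for all vertices except $*$. Estimating $\theta(*)$ separately gives $R_p(n)\lesssim1$.

Suppose that an estimator has risk at most $(\ln n)^{p/2}R_p(1/n)$ at $\theta=0$. Put $a^2=\frac\nu2\ln n$. By Markov's inequality, the event $\hat\theta(*)>a/2$ has probability $\lesssim n^{-\nu}$ under $\theta=0$. By the Cauchy–Schwarz inequality, its probability under $\theta=a\mathbf 1_{\{*\}}$ is $\lesssim(e^{a^2}n^{-\nu})^{1/2}=n^{-\nu/4}$. For large $n$, this signal has total variation at most $n$, and the risk there is $\gtrsim(\ln n)^{p/2}$.

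Every estimator therefore loses a factor of order at least $(\ln n)^{p/2}$ at one of the two radii. The restriction $p\le2$ in Theorem 5.1 is necessary, even with unlimited computation.
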